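\documentclass{article}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ply}{ply}

\begin{document}

\title{Ply-Sensitive Fast Gauss Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bandwidth selection in kernel density estimation calls for Gaussian kernel
sums with small relative error, however small the sums are. The dual-tree
fast Gauss transform of Lee, Gray and Moore guarantees this accuracy, but
its analysis gives no running time. For $N$ points in a fixed dimension $D$,
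the best general bound known is $\Ot(N^{2-2/(\kappa+1)})$, where
$\kappa=\lceil D/2\rceil$. We keep the hard error guarantee and improve the
time in two ways. First, we obtain the bound $\Ot(Nk^{1-2/(\kappa+1)})$,
where the \emph{ply} $k\le N$ is the largest number of nearest-neighbor balls
of the queries that share a point. Leave-one-out sums on every dataset then
take deterministic near-linear time in every fixed dimension, and a test point
drawn from the same distribution as the data takes polylogarithmic expected
time, for every distribution. Second, for $L$ bits of accuracy we lower the
cost per point of the underlying transform from about $L^{D+1}$ to
$L^{D/2+1+\delta}$ bit operations, for any $\delta>0$. As an application, the
likelihood cross-validation score can be maximized over all bandwidths, to
inverse-polynomial accuracy, in $N^{1+o(1)}$ time whenever $D=o(\log N)$.
Under the Strong Exponential Time Hypothesis, leave-one-out sums cannot be
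computed this fast in every dimension $O(\log N)$.
\end{abstract}

\section{Introduction}
A kernel density estimate (KDE) is built from a reference dataset
$\cR=\{r_1,\dots,r_N\}$ in $\mathbb{R}^D$ and a bandwidth $h$. With the
Gaussian kernel, its value at a query point $q$ is proportional to
\begin{equation}
G(q)=\sum_{j} e^{-\beta\|q-r_j\|^2},\qquad \beta=\frac{1}{2h^2}.
\label{eq:sum}
\end{equation}
A standard choice of $h$ maximizes the likelihood cross-validation score
\begin{equation}
CV_{LK}(h)=\frac1N\sum_{i=1}^N\log\frac{G_{-i}}{(N-1)(2\pi h^2)^{D/2}},
\qquad G_{-i}=\sum_{j\ne i}e^{-\beta\|r_i-r_j\|^2}.
\label{eq:cv}
\end{equation}
Direct evaluation takes quadratic time for each candidate bandwidth. The
\emph{leave-one-out sum} $G_{-i}$ of an isolated point can be arbitrarily
small, and it enters the score through its logarithm. An approximation is
therefore useful only if its relative error is controlled.

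\subsection{Gaussian Kernel Sums with Relative Error}
To treat both kinds of sums together, we let a \emph{query} be a point $q$,
possibly accompanied by one index to be left out. The other reference points
are \emph{admissible} for $q$, and the sum \eqref{eq:sum} runs over them. We
are given a set $\cQ$ of $M$ queries. Points may be repeated, $N\ge2$, and
$0<\epsilon\le\frac12$.

\begin{defn}{\bf (Error criteria) }
An estimate $\Gt(q)$ has absolute error $\epsilon$ if
$|\Gt(q)-G(q)|\le\epsilon$, and relative error $\epsilon$ if
$|\Gt(q)-G(q)|\le\epsilon G(q)$. A guarantee is \emph{hard} if it holds for
every query in every execution.
\end{defn}

For small $h$, a relative approximation of $G(q)$ reveals the distance from
$q$ to its nearest neighbor. Our running times depend on how much the balls
defined by these distances overlap.

\begin{defn}{\bf (Ply) }
Let $d(q)$ be the distance from $q$ to the nearest admissible point, and let
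$\cB(q)$ be the open ball of radius $d(q)$ about $q$. For a finite measure
$\nu$ on queries, put
\[
\ply(\nu)=\sup_{z\in\mathbb{R}^D}\nu\{q: z\in\cB(q)\}.
\]
The ply $k$ of $\cQ$ is the ply of its counting measure, or $1$ if that is
zero. Thus $1\le k\le M$.
\end{defn}

\subsection{Previous Approaches}
Here $L$ stands for the working precision, roughly $\log(N/\epsilon)$, and
$\Ot$ hides powers of $L$. Section~\ref{sec:notation} gives the exact
conventions.

\medskip\noindent{\bf Series expansions. }
The fast Gauss transform of Greengard and Strain~\cite{GS} achieves absolute
error $\epsilon$ in near-linear time for fixed $D$. Every point is processed
against an expansion with $L^{D\pm o(1)}$ terms, which costs $L^{D+1\pm o(1)}$
bit operations. The reach of such methods in growing dimension is studied
in~\cite{ACSS,AA,AG}. They give relative error when the sums are not too
small, for instance when $\cQ=\cR$ and nothing is left out.

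\medskip\noindent{\bf Dual-tree methods. }
Building on~\cite{GM}, Lee, Gray and Moore~\cite{LGM} combine series
expansions with a running lower bound on each sum. Their main theorem is a
hard relative error guarantee for arbitrary queries, and they assess speed
by experiment. Ram et al.~\cite{RLMG} and Curtin et al.~\cite{CLMR} later
bounded the time of dual-tree KDE on cover trees. Those bounds are linear on
well-behaved data, but they involve quantities such as the expansion
constant, which can be of order $N$ even on the line.

\medskip\noindent{\bf Hashing. }
In high dimension, Charikar et al.~\cite{CKNS} estimate a sum with relative
error $\epsilon$ in about $\epsilon^{-2}(N/G(q))^{0.173}$ time. The guarantee
is probabilistic, and the bound degrades as $G(q)$ becomes small.

\medskip\noindent{\bf Range searching. }
The strongest worst-case bounds come from work on softmax attention. Gupta et
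al.~\cite{GHSXY} discard all terms far below the largest one and sum a
polynomial over the rest by range searching. Huang and Chen~\cite{HC} recently
improved their bound. For Gaussian sums, the result of~\cite{HC} gives a hard
relative error guarantee in expected time
\begin{equation}
\Ot\bigl(M+N+(MN)^{\kappa/(\kappa+1)}\bigr),\qquad \kappa=\lceil D/2\rceil .
\label{eq:hc}
\end{equation}
For $M=N$ this is near-linear only when $D\le2$, and the exponent tends to $2$
as $D$ grows. Halving the dataset recursively extends \eqref{eq:hc} to
leave-one-out sums. We know of no better bound stated for them.

\medskip\noindent{\bf Nearest neighbors and polynomial evaluation. }
Our tools come from two other areas. Vaidya~\cite{V} and Callahan and
Kosaraju~\cite{CK} find all nearest neighbors within one point set in
$O(N\log N)$ time, and our charging argument is modeled on theirs. The notion
of ply is from Miller et al.~\cite{MTTV}, and best-first search on boxes is
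used as in Arya et al.~\cite{AMNSW}. Clarkson~\cite{Cl} analyzed
nearest-neighbor queries that are distributed like the data. On the algebraic
side, Pan, Reif and Tate~\cite{PRT} brought fast polynomial arithmetic to
multipole methods. We use the repeated Chinese remaindering of Kedlaya and
Umans~\cite{KU}, which Ghosh et al.~\cite{GHHKS} applied to numerical
multipoint evaluation.

\subsection{Our Contribution}
All our algorithms have a hard error guarantee on every input. Our main
result, Theorem~\ref{thm:main}, replaces \eqref{eq:hc} by
\[
\Ot\Bigl(M+N+(MN)^{\kappa/(\kappa+1)}\,(k/M)^{(\kappa-1)/(\kappa+1)}\Bigr).
\]
Up to logarithmic factors this is never larger than \eqref{eq:hc}. The
leave-one-out queries of any dataset have $k\le5^D$, and for them we obtain
near-linear time deterministically.

Theorem~\ref{thm:absolute} gives a second improvement, which needs no bound on
the ply. It reduces the work per point from the number of terms in an
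expansion to about the square root of that number. The table compares the
bounds for $M=N$, fixed $D\ge2$, and any fixed $\delta>0$.

\begin{center}\small
\begin{tabular}{|l|l|l|}
\hline
Task & Earlier bound & This paper\\
\hline
Relative error, leave-one-out & $\Ot(N^{2-2/(\kappa+1)})$ \cite{HC} & $\Ot(N)$\\
Relative error, queries of ply $k$ & $\Ot(N^{2-2/(\kappa+1)})$ \cite{HC} & $\Ot(Nk^{1-2/(\kappa+1)})$\\
Relative error, $\cQ=\cR$, nothing left out & $NL^{D+1\pm o(1)}$ \cite{GS} & $O(NL^{D/2+1+\delta})$\\
Absolute error, arbitrary queries & $NL^{D+1\pm o(1)}$ \cite{GS} & $O(NL^{D/2+1+\delta})$\\
\hline
\end{tabular}
\end{center}

Theorem~\ref{thm:online} provides one data structure for all bandwidths, with
bounds independent of the spread of the data. If the query and the reference
points are drawn independently from any one distribution, its expected query
time is polylogarithmic in fixed dimension. Theorem~\ref{thm:cv} uses it to
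maximize \eqref{eq:cv} globally.

We do not improve the exponent in \eqref{eq:hc} for query sets of ply
$\Theta(M)$. Theorem~\ref{thm:lower} gives conditional evidence that a
dependence on the ply is unavoidable.

\subsection{Structure of This Paper}
Section~\ref{sec:technique} develops the geometric tools.
Section~\ref{sec:transform} describes the expansions and the algorithm, and
ends with the main theorems. Section~\ref{sec:cv} treats bandwidth selection,
and Section~\ref{sec:lower} proves the lower bounds.

\subsection{Notations}\label{sec:notation}
Logarithms are natural unless a base is shown. We write $x[i]$ for the $i$-th
coordinate of $x$ and use the usual multi-index notation $x^\alpha$,
$\alpha!$, $|\alpha|$. For a set $I$ of reference points, $\diam(I)$ is the
Euclidean diameter of its bounding box, $d^l(q,I)$ is the distance from $q$ to
that box, and $c_I$ is a fixed point of $I$. The part of \eqref{eq:sum} due to
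$I$ is $G(q,I)$.

We use two cost models.
\begin{itemize}
\item An \emph{operation} is an exact arithmetic operation, comparison, square
root, exponential or logarithm on real numbers. When counting operations we
put $L=\lceil\log(16N/\epsilon)\rceil$.
\item \emph{Bit operations} are counted on a random access machine. The
coordinates are then $B$-bit integers, $\beta$ is a ratio of $B$-bit integers,
and $L=\lceil\log(16MN/\epsilon)\rceil+B$. Sums are returned in floating
point, with mantissa and exponent of $O(L)$ bits.
\end{itemize}
In both models $Ne^{-L}\le\epsilon/16$. When $D$ is called fixed, hidden
constants may depend on it.

\section{Computational Technique}\label{sec:technique}
We first show how to cover a neighborhood of a query by a few tree nodes. We
then bound the number of queries that need to look inside a given group of
reference points.

\subsection{Spatial Trees}
We use the midpoint $kd$-tree of~\cite{LGM}. A node is split by bisecting the
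longest side of its bounding box, and it is a leaf when all its points
coincide. This is also the fair split tree of Callahan and Kosaraju~\cite{CK},
whose algorithm builds it in $D^{O(1)}N\log N$ operations, whatever its depth.

Number the reference points in the order of the leaves, so that every node is
an interval of indices. A \emph{block} is a set of reference points whose
indices form an interval $\{j2^i+1,\dots,(j+1)2^i\}\subseteq\{1,\dots,N\}$.
Every interval is a disjoint union of $O(\log N)$ blocks. If $b$ is a power of
two, fewer than $N/b$ blocks have more than $b$ points. We store the bounding
boxes of all nodes and all blocks.

Let $\cC(q,\rho,s)$ be the set of maximal nodes of diameter less than $s$
whose boxes meet the closed ball of radius $\rho$ about $q$. These nodes are
disjoint. They contain every reference point within distance $\rho$ of $q$,
and all their points are within distance $\rho+s$.

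\begin{lem}\label{lem:cover}
{\bf Covering a ball: }If $s>0$ and $\rho\le4s$, then $\cC(q,\rho,s)$ has
$2^{O(D)}$ members. After $D^{O(1)}N\log N$ preprocessing it can be found in
$2^{O(D)}\log N$ operations.
\end{lem}
\begin{proof}
Give the root the \emph{cell} $\mathbb{R}^D$, and cut the cell of each
internal node along its splitting hyperplane into half-open cells for its
children. The cell of a node contains its box. Every side of the cell of a
non-root node is at least half as long as the longest side of its parent's
box. This is clear for the side just cut, and follows by induction for the
other sides. Hence the cell of any $v\in\cC(q,\rho,s)$ has all sides at least
$s/(2\sqrt D)$.

Take a cubic grid through $q$ with spacing between $s/(8\sqrt D)$ and
$s/(4\sqrt D)$. Rounding a point of the box of $v$, one coordinate at a time,
shows that the cell of $v$ contains a grid point within distance $\rho+s/4$ of
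$q$. The grid cubes centered at such points lie in a ball of radius $5s$,
whose volume is at most $(5s\sqrt{2\pi e/D})^D$. So there are $2^{O(D)}$ such
grid points, and they can be listed coordinate by coordinate.

For each of them, say $z$, let $v(z)$ be the highest node of diameter less
than $s$ whose cell contains $z$. The set $\cC(q,\rho,s)$ consists of those
$v(z)$ whose boxes meet the ball. To find $v(z)$, note that it lies in the
subtree of a non-root node $v$ exactly when the cell of $v$ contains $z$ and
the parent of $v$ has diameter at least $s$. A binary tree with two or more
nodes has an edge whose removal leaves a constant fraction of the nodes on
each side. We remove such edges recursively during preprocessing. Then
$O(\log N)$ of these tests locate $v(z)$.
\end{proof}

\begin{lem}\label{lem:ann}
{\bf Estimating the nearest-neighbor distance: }A number $a(q)$ with
$d(q)\le a(q)\le2d(q)$ can be found in $2^{O(D)}\log^2N$ operations.
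\end{lem}
\begin{proof}
Let $0=s_0<s_1<\dots<s_m$ be the distinct node diameters, sorted in advance.
Call $j\in\{1,\dots,m\}$ a success if the nodes of $\cC(q,s_j,s_j)$ contain an
admissible point, and a failure otherwise. Declare $0$ a failure and $m+1$ a
success. A failure at $j$ implies $d(q)\ge s_j$, and a success at $j\le m$
implies $d(q)\le2s_j$.

Bisection finds a failure $j$ followed by a success $j+1$. If $j=m$, take the
root. Otherwise take the nodes of $\cC(q,2s_{j+1},s_{j+1})$. All these nodes
have diameter at most $s_j\le d(q)$, and one of them contains a nearest
admissible point. Pick an admissible point from each node that has one, and
return the least distance from $q$ to a picked point.
\end{proof}

\subsection{Counting Nearest-Neighbor Balls}

\begin{lem}\label{lem:pack}
{\bf Few large balls pass near a point: }For every $c\in\mathbb{R}^D$ and
$s>0$,
\[
\nu\{q:\ d(q)\ge s,\ \|q-c\|\le d(q)+3s\}\le 9^D\ply(\nu).
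\]
\end{lem}
\begin{proof}
Let $Z$ be a maximal subset of the closed ball of radius $4s$ about $c$ with
pairwise distances at least $s$. Comparing volumes gives $|Z|\le9^D$. For a
query in the stated set, move from $q$ toward $c$ by
$\min\{\|q-c\|,d(q)-s\}$, and call the endpoint $y$. Then $\|y-c\|\le4s$, and
the open ball of radius $s$ about $y$ lies in $\cB(q)$. By maximality this
ball contains a point of $Z$. Summing over $Z$ proves the claim.
\end{proof}

The next lemma shows that the queries arising in statistics have small ply.
Its proof uses Stone's cone argument~\cite{St}.

\begin{lem}\label{lem:ply}
{\bf Ply in cross-validation and prediction:}
\begin{enumerate}
\item The $N$ leave-one-out queries of any dataset have ply at most $5^D$.
\item Divide any $n$ points uniformly at random into two or more folds of
equal size. If $\cQ$ is one fold and $\cR$ is the rest, then
$\mathbb{E}\,k=O(5^D\log n)$.
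\item If $\cR$ is an independent sample from any probability distribution $P$
on $\mathbb{R}^D$, then $\mathbb{E}\ply(P)\le2^{O(D)}(\log N)/N$.
\end{enumerate}
\end{lem}
\begin{proof}
We first show that every $\nu$ satisfies
\begin{equation}
\ply(\nu)\le5^D\sup_q\nu\{q':q'\in\cB(q)\},
\label{eq:stone}
\end{equation}
where $q$ ranges over any set of queries that carries $\nu$. A maximal
$\frac12$-separated set of unit vectors has at most $5^D$ members. Assigning
each direction to the closest member partitions $\mathbb{R}^D$ into cones
within which all angles are below $\pi/3$; the origin goes to any one cone. If
$x,y$ lie in the same cone and $\|y\|\le\|x\|$, then
\[
\|x-y\|^2\le\|x\|^2+\|y\|^2-\|x\|\|y\|\le\|x\|^2 .
\]
Fix $z$ and a cone, and let $S$ be the set of queries $q$ for which
$z\in\cB(q)$ and $q-z$ lies in the cone. For $q\in S$, the ball $\cB(q)$
contains every $q'\in S$ with $\|q'-z\|\le\|q-z\|$. Letting $\|q-z\|$ attain
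or increase to its supremum bounds $\nu(S)$ by the supremum in
\eqref{eq:stone}. Summing over the cones gives \eqref{eq:stone}.

For part 1, the ball of a leave-one-out query contains no other query.

For part 2, break distance ties in advance. If $\cB(q)$ contains more than $j$
queries, then the $j$ other points nearest to $q$ all lie in $\cQ$. For a
given point this has probability at most $2^{-j}$. With
$j=\lceil2\log_2n\rceil$, it happens for some point with probability at most
$1/n$. Since $k\le n$ always, the claim follows.

For part 3, balls have VC dimension $D+1$. By the $\epsilon$-net
theorem~\cite{HW,BEHW}, with probability at least $1-1/N$ every open ball that
misses $\cR$ has $P$-measure $O(D\log N/N)$. Each $\cB(q)$ is such a ball, and
$\ply(P)\le1$ always.
\end{proof}

\section{Ply-Sensitive Fast Gauss Transform}\label{sec:transform}

\subsection{Mathematical Preliminaries}
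{\noindent\bf Fast arithmetic. }For $n$-bit numbers, multiplication, division
and the exponential function to $O(n)$ significant bits take $n^{1+o(1)}$ bit
operations. So do reduction modulo a list of primes whose product has $O(n)$
bits, and Chinese remaindering from those primes~\cite{BZ}. By Chebyshev's
estimate, the product of the primes up to $x$ is $2^{\Theta(x)}$.

\medskip{\noindent\bf The general bound. }The following result is used only in
part 2 of Theorem~\ref{thm:main}.

\begin{thm}[Huang and Chen {\cite[Theorems 1.1, 1.2 and Section 1.2.2]{HC}}]
\label{thm:hc}
Fix $D'$ and let $\kappa=\lfloor D'/2\rfloor$. Given rational vectors
$x_1,\dots,x_m$ and $y_1,\dots,y_n$ in $\mathbb{R}^{D'}$, put
$\mu_i=\max_jx_i\cdot y_j$. A Las Vegas algorithm computes all the sums
$\sum_je^{x_i\cdot y_j-\mu_i}$ with absolute error $\epsilon$. Its expected
number of bit operations is $(mn)^{\kappa/(\kappa+1)}+m+n$ times a polynomial
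in the bit length and $\log(mn/\epsilon)$. For integer vectors, the $\mu_i$
are computed exactly within the same bound.
\end{thm}

Take $D'=D+1$, $x_i=\beta(2q_i,-1)$ and $y_j=(r_j,\|r_j\|^2)$, and compute the
maxima before scaling by $\beta$. Each shifted sum is at least $1$, and
$G(q_i)$ equals that sum times $e^{\mu_i-\beta\|q_i\|^2}$. This yields
\eqref{eq:hc}.

\subsection{Series Expansion for One Query}
For each block $I$, define the moments $\sum_{r\in I}r^\alpha$ with
$|\alpha|\le40L$. There are $H=\binom{40L+D}{D}$ of them, and they do not
depend on the bandwidth. The moments of a block are the sums of those of its
halves, so all of them can be computed in $D^{O(1)}HN$ operations.

\begin{lem}\label{lem:moments}
{\bf Relative error of a truncated expansion: }Suppose that
$x_r=\beta(\|q-c_I\|^2-\|q-r\|^2)$ satisfies $|x_r|\le5L$ for all $r\in I$.
Then the moments of $I$ give $G(q,I)$ with relative error $\epsilon/4$ in
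$D^{O(1)}LH$ operations.
\end{lem}
\begin{proof}
Let $T_p$ be the Taylor polynomial of $e^x$ of degree $p=20L$. For $|x|\le5L$,
the Lagrange remainder gives
\[
\frac{|T_p(x)-e^x|}{e^x}\le e^{|x|}\frac{|x|^{p+1}}{(p+1)!}
\le e^{5L}(e/4)^{20L}\le e^{-2L}\le\frac\epsilon4 .
\]
So we may return $e^{-\beta\|q-c_I\|^2}\sum_{r\in I}T_p(x_r)$. As a function
of $r$, the number $x_r$ is a quadratic with at most $2D+1$ terms. Horner's
rule finds the coefficients of $T_p(x_r)$ in $D^{O(1)}pH$ operations, and we
take their inner product with the moments.
\end{proof}

\subsection{Series Expansion for Many Queries}
When many points share one expansion, its cost can be added to the number of
points instead of multiplied by it. In this subsection $D\ge2$ and $\delta>0$
are fixed.

\begin{lem}\label{lem:dense}
{\bf Evaluating a crowded box: }Let $x_1,\dots,x_m,y_1,\dots,y_n\in[0,1]^D$
and $0<\lambda\le144L$ be rational with $O(L)$ bits, and let $m,n\le e^L$. All
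the sums $\sum_je^{-\lambda\|x_i-y_j\|^2}$ can be computed with absolute error
$e^{-3L}$ in $O((m+n+L^D)L^{1+\delta})$ bit operations.
\end{lem}
\begin{proof}
\emph{Truncation.} We have
\[
e^{-\lambda\|x-y\|^2}=e^{-\lambda\|x\|^2}e^{-\lambda\|y\|^2}
\sum_{\alpha\ge0}\frac{(2\lambda)^{|\alpha|}}{\alpha!}x^\alpha y^\alpha .
\]
The terms with some $\alpha[i]\ge p$ add up to at most
$De^{2\lambda D}(2e\lambda/p)^p$. This is at most $e^{-5L}$ once $p\ge CL$,
for a suitable constant $C$. Put $J=\lceil4/\delta\rceil$,
$g=\lceil(CL)^{1/J}\rceil$ and $p=g^J=O(L)$. Truncation then changes each sum
by at most $e^{-4L}$.

\emph{Lowering the degree.} For a point $x$, let $X\in[0,1]^{DJ}$ list the
powers $x[i]^{g^t}$ with $0\le t<J$, and define $Y$ from $y$ in the same way.
Then $x^\alpha=X^A$, where $A\in\{0,\dots,g-1\}^{DJ}$ lists the base-$g$
digits of $\alpha$. Apart from the factors $e^{-\lambda\|x_i\|^2}$, two tasks
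remain:
\begin{equation}
\text{compute all }\ \mu_A=\sum_jw_jY_j^A,\qquad
\text{and then all }\ \sum_Af_AX_i^A .
\label{eq:tasks}
\end{equation}
Here $w_j=e^{-\lambda\|y_j\|^2}$ and $f_A=(2\lambda)^{|\alpha|}\mu_A/\alpha!$.

\emph{Passing to integers.} Approximate $w_j$, $X_i$ and $Y_j$ within $[0,1]$,
and later the $f_A$, by nonnegative multiples of $2^{-K}$, with error
$O(2^{-K})$. All coefficients, degrees and numbers of terms are $e^{O(L)}$, so
the final values move by $e^{O(L)}2^{-K}$. Some $K=O(L)$ makes this, together
with the rounding in the last multiplication, at most $e^{-4L}$. Each rounded
input costs $L^{1+o(1)}$ bit operations. Multiply all inputs by $2^K$, and
multiply $f_A$ by a further $2^{K(DJg-|A|)}$ to give the terms a common
denominator. Both tasks in \eqref{eq:tasks} are now exact computations with
nonnegative integers of $O(gL)$ bits.

\emph{Two rounds of remaindering.} Split the points into groups of at most
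$L^D$. It suffices to perform each task for one group in $O(L^{D+1+\delta})$
bit operations, which we do in a workspace of size $L^{O(1)}$ by the method
of~\cite{KU}.

The outputs are determined by their residues modulo the primes
$\ell\le O(gL)$. For each $\ell$, reduce all inputs to $\{0,\dots,\ell-1\}$
and consider the same task over the integers. Its outputs have the required
residues. They are at most $O(L^D)\ell^{DJg+1}$, so they are in turn
determined by their residues modulo the primes $\ell'\le O(g\log L)$.

Modulo $\ell'$, every point lies in $\mathbb{F}_{\ell'}^{DJ}$. Let $V$ be the
$g\times\ell'$ matrix with entries $\xi^e$, for $0\le e<g$ and
$\xi\in\mathbb{F}_{\ell'}$. For the first task, accumulate the weights in a
table indexed by $\mathbb{F}_{\ell'}^{DJ}$ and apply $V$ along each of its
$DJ$ axes. For the second, apply $V^T$ along each axis of the table $(f_A)$
and look up the value at each point. Every intermediate table has at most
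$\max\{g,\ell'\}^{DJ}\le L^{D+o(1)}$ entries, so one pair $(\ell,\ell')$ costs
$gL^{D+o(1)}$ bit operations.

There are at most $g^2L^{1+o(1)}$ pairs. The total, including the reductions
and the Chinese remaindering, is $g^3L^{D+1+o(1)}$. Since
$g^3=O(L^{3\delta/4})$, this is $O(L^{D+1+\delta})$.
\end{proof}

\begin{thm}\label{thm:absolute}
For arbitrary $\cQ$ and $\cR$, all the sums $G(q)$ can be computed
deterministically with absolute error $2e^{-3L}\le\epsilon$ in
$O((M+N)L^{D/2+1+\delta})$ bit operations. Every query with $\beta d(q)^2\le L$
receives relative error at most $\epsilon$.
\end{thm}
\begin{proof}
Choose $s=2^i$, $i\in\mathbb{Z}$, with $4L\le\beta s^2<16L$. Sort all points
into a grid of side $s$, at a cost of $O((M+N)L^2)$. Consider a grid cell with
$m\ge1$ queries, and let $n$ be the number of reference points in the
concentric cube of side $3s$. Points outside this cube contribute at most
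$Ne^{-4L}\le e^{-3L}$ to each of these queries.

If $\min\{m,n\}\le L^{D/2}$, evaluate the $mn\le(m+n)L^{D/2}$ terms directly.
Otherwise rescale the cube to $[0,1]^D$ and apply Lemma~\ref{lem:dense} with
$\lambda=9\beta s^2$; in this case $L^D\le(m+n)L^{D/2}$. Either way the cost
is $O((m+n)L^{D/2+1+\delta})$, and the numbers $m+n$ add up to at most
$M+3^DN$. A term that is to be left out is subtracted at the end. We ignore
the rounding in that subtraction, since the error in Lemma~\ref{lem:dense} is
actually at most $2e^{-4L}$.

Finally, $\beta d(q)^2\le L$ implies $G(q)\ge e^{-L}$, so the relative error
is at most $2e^{-2L}\le\epsilon$.
\end{proof}

\subsection{The Search Procedure}
Put $\sigma=\sqrt{L/\beta}$, and call a query \emph{remote} if $a(q)>\sigma$.
Theorem~\ref{thm:absolute} handles all queries that are not remote.
Algorithm~\ref{alg:search} works for every query. It visits blocks in order of
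distance and, as in~\cite{GM,LGM}, uses the mass found so far to decide when
the rest can be ignored.

The algorithm needs a rule that declares certain blocks \emph{terminal},
including all single points, and a way to estimate $G(q,I)$ for a terminal
block. Different rules will give the different theorems below.

\begin{algorithm}[h]
\caption{$\textsc{Search}(q,\beta)$: Estimates $G(q)$ with relative error $\epsilon$.}
\label{alg:search}
\begin{algorithmic}
\STATE $u\leftarrow\max\{a(q),\sigma\}$, \quad $\Gt\leftarrow0$
\STATE Partition the admissible points of $\cC(q,2u,u/2)$ into
$2^{O(D)}\log N$ blocks.
\STATE Put these blocks in a heap, with key $d^l(q,I)$.
\WHILE{the heap is nonempty and its least key $x$ has
$Ne^{-\beta x^2}>\frac\epsilon4\Gt$}
\STATE Remove a block $I$ of least key.
\IF{$I$ is terminal}
\STATE Add to $\Gt$ an estimate of $G(q,I)$ with relative error $\epsilon/4$.
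\ELSE
\STATE Split $I$, and insert its two halves into the heap.
\ENDIF
\ENDWHILE
\RETURN $\Gt$
\end{algorithmic}
\end{algorithm}

Throughout, we write $t=\sigma^2/u$. Note that $t\le\sigma$.

\begin{lem}\label{lem:search}
{\bf Accuracy and stopping: }The following hold for every rule, even if the
loop is continued beyond the first moment at which it could stop.
\begin{enumerate}
\item Whenever the loop condition fails, $|\Gt-G(q)|\le\frac58\epsilon G(q)$.
\item If $q$ is remote, every block in the heap has diameter at most $d(q)$,
and the loop condition fails whenever the least key exceeds $d(q)+t$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $d=d(q)$ and $G=G(q)\ge e^{-\beta d^2}$.

For part 1, an admissible point outside $\cC(q,2u,u/2)$ has squared distance
more than $4u^2\ge d^2+3\sigma^2$ from $q$. Such points contribute at most
$Ne^{-3L}G\le\epsilon G/16$ in total. The terminal blocks already added cause
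an error of at most $\epsilon G/4$, and in particular $\Gt\le\frac54G$. The
points left in the heap contribute at most
$\epsilon\Gt/4\le\frac5{16}\epsilon G$. These three errors add up to
$\frac58\epsilon G$.

For part 2 we have $u=a(q)\le2d$, so every block in the heap has diameter less
than $u/2\le d$. A nearest admissible point is in one of the initial blocks,
and any block containing it has key at most $d$. If the least key $x$ exceeds
$d+t$, that point has therefore been accounted for, and
$\Gt\ge\frac34e^{-\beta d^2}$. Also $x^2\ge d^2+2dt\ge d^2+\sigma^2$. Hence
\[
Ne^{-\beta x^2}\le Ne^{-L}e^{-\beta d^2}\le\tfrac{\epsilon}{12}\Gt .\qedhere
\]
\end{proof}

In the bit model with $D$ fixed, lengths are compared through their squares,
which are rationals of $O(L)$ bits, and the grid spacing in
Lemma~\ref{lem:cover} is taken to be a power of two. The value $\Gt$ is a sum
of at most $N$ positive floating-point numbers. Both parts of
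Lemma~\ref{lem:search} leave a constant factor of slack, which absorbs the
rounding in this sum and in the loop condition. Thus each operation of the
tree construction and of the search, apart from the estimates for terminal
blocks, costs $L^{1+o(1)}$ bit operations.

\subsection{Guarantees of the Algorithms}

\begin{thm}\label{thm:main}
Fix $D\ge2$ and $\delta>0$, and let $\kappa=\lceil D/2\rceil$. For every
$\cQ$, $\cR$ and $h$, all the sums $G(q)$ can be computed with a hard relative
error guarantee $\epsilon$ within either of the following bounds, where $k$ is
the ply of $\cQ$. Neither algorithm needs to know $k$.
\begin{enumerate}
\item Deterministically, with
$O\bigl((M+N)L^{D/2+1+\delta}+(M+kN)L^{3+\delta}\bigr)$ bit operations.
\item By a Las Vegas algorithm whose expected number of bit operations is
\[
L^{O(1)}\Bigl(M+N+(MN)^{\kappa/(\kappa+1)}(k/M)^{(\kappa-1)/(\kappa+1)}\Bigr).
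\]
\end{enumerate}
In particular, all leave-one-out sums of any dataset can be computed
deterministically with $O(NL^{\max\{D/2+1,\,3\}+\delta})$ bit operations.
\end{thm}
\begin{proof}
Compute every $a(q)$ by Lemma~\ref{lem:ann}, and answer the queries that are
not remote by Theorem~\ref{thm:absolute}. For the remote queries, use
Algorithm~\ref{alg:search} and call a block terminal if it has at most $b$
points, where $b$ is a power of two.

\emph{Counting removals.} With ties broken in a fixed way, the order in which
blocks leave the heap does not depend on $\Gt$. The least key never decreases.
Let $n_q$ be the number of removals, in this order, until the heap is empty or
its least key exceeds $d(q)+t$. By Lemma~\ref{lem:search}, the loop condition
fails after $n_q$ removals and at all later times.

Suppose that a block $I$ is split during these $n_q$ removals, and put
$s_I=\max\{\diam(I),\sigma/2\}$. This number does not depend on $q$. We have
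$d(q)\ge\diam(I)$ and $d(q)\ge a(q)/2>\sigma/2$, so $d(q)\ge s_I$. Moreover,
\[
\|q-c_I\|\le d^l(q,I)+\diam(I)\le d(q)+\sigma+\diam(I)\le d(q)+3s_I .
\]
By Lemma~\ref{lem:pack}, at most $9^Dk$ queries split $I$ in this way. Fewer
than $N/b$ blocks can be split at all. Every removed block is an initial block
or half of a split one, and therefore
\begin{equation}
\sum_qn_q=O\bigl(M\log N+kN/b\bigr).
\label{eq:removals}
\end{equation}

\emph{Part 1.} Take $b=1$, so that terminal blocks are single points and are
evaluated directly. Each removal takes $O(\log N)$ operations. Together with
the tree and the numbers $a(q)$, this gives $O(M\log^2N+kN\log N)$ operations,
or $O((M+kN)L^{3+\delta})$ bit operations. The statement on leave-one-out sums
follows from Lemma~\ref{lem:ply}.

\emph{Part 2.} Run all the searches together in rounds $j=0,1,2,\dots$. In
round $j$, each unfinished query makes $2^j$ further removals, or fewer if its
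heap empties, without testing the loop condition. It files a request for each
terminal block that it removes. All requests for the same block are answered
by one application of Theorem~\ref{thm:hc}. Each query then updates $\Gt$ and
tests the loop condition. The answers are correct by Lemma~\ref{lem:search}. A
query makes at most $2n_q$ removals, and there are $O(\log N)$ rounds.

Try $b=1,2,4,\dots$ in turn, and abandon a trial when its number of removals
exceeds $T=C'ML$. For a large enough constant $C'$, \eqref{eq:removals} shows
that any trial with $b\ge kN/M$ is completed. So all trials have
$b\le\max\{1,2kN/M\}$, and there are $O(\log N)$ of them.

Put $\theta=\kappa/(\kappa+1)\ge\frac12$. Consider one round of one trial and
one block size $n\le b$. At most $N/n$ blocks have this size, and their
numbers of requests $m_I$ add up to at most $T$. By H\"older's inequality,
\[
\sum_I\bigl((m_In)^\theta+m_I+n\bigr)
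\le(N/n)^{1-\theta}(Tn)^\theta+T+N
\le N^{1-\theta}T^\theta b^{2\theta-1}+T+N .
\]
For $b=1$ this is $O(T+N)$. For $b\le2kN/M$, the first term is
$O\bigl(L(MN)^\theta(k/M)^{2\theta-1}\bigr)$. Since
$2\theta-1=(\kappa-1)/(\kappa+1)$, summing over the $O(\log^3N)$ choices of
trial, round and size proves the bound.
\end{proof}

The preceding argument uses a bandwidth common to all queries. With the
moments of Lemma~\ref{lem:moments}, the queries may instead arrive one at a
time, each with its own bandwidth. The next theorem counts operations and
allows $D$ to grow. For a sufficiently large absolute constant $c$, put
\[
\Lambda=c^DL^2\binom{40L+D}{D}.
\]
Then $\Lambda=O(L^{D+2})$ for fixed $D$. Since
$\binom{40L+D}{D}\le(e+40eL/D)^D$, we also have $\Lambda=N^{o(1)}$ when
$D=o(\log N)$ and $\epsilon\ge N^{-O(1)}$.

\begin{thm}\label{thm:online}
From $\cR$ and $\epsilon$, a deterministic algorithm builds in $\Lambda N$
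operations a data structure that answers every query $q$, at every bandwidth,
with relative error $\epsilon$. A query takes at most $\Lambda(1+w(q))$
operations, where $w$ does not depend on the bandwidth and
\[
\int w\,d\nu\le9^DN\ply(\nu)\qquad\text{for every finite measure }\nu .
\]
In particular:
\begin{enumerate}
\item The $N$ leave-one-out sums, each at a bandwidth of its own, take
$2^{O(D)}\Lambda N$ operations.
\item If $\cR$ and $q$ are drawn independently from any one distribution, the
expected cost of the query is $2^{O(D)}\Lambda\log N$, however the bandwidth
is chosen.
\end{enumerate}
\end{thm}
\begin{proof}
Store the tree, the blocks and their moments. Run Algorithm~\ref{alg:search},
calling $I$ terminal if $\diam(I)\le t$. All points in the heap are within
distance $5u/2$ of $q$. So for $r$ in a terminal block $I$,
\[
\beta\,\bigl|\|q-c_I\|^2-\|q-r\|^2\bigr|\le\beta\cdot5u\cdot t=5L,
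\]
and Lemma~\ref{lem:moments} supplies the required estimate. The answer is
correct by Lemma~\ref{lem:search}.

Let $w(q)$ be the number of blocks $I$ with
\[
0<\diam(I)\le d(q)\qquad\text{and}\qquad\|q-c_I\|\le d(q)+3\diam(I).
\]
Fewer than $N$ blocks have positive diameter, so Lemma~\ref{lem:pack} gives
the bound on $\int w\,d\nu$.

If $q$ is not remote, then $t=u$ and all initial blocks are terminal. If $q$
is remote and splits $I$, then Lemma~\ref{lem:search} gives
$t<\diam(I)\le d(q)$ and $d^l(q,I)\le d(q)+t$, so $I$ is counted by $w(q)$.
There are thus at most $2^{O(D)}\log N+2w(q)$ removals, each costing
$D^{O(1)}LH$ operations. Adding the cost of Lemmas~\ref{lem:cover}
and~\ref{lem:ann} gives the query bound. The two special cases follow from
Lemma~\ref{lem:ply}.
\end{proof}

\section{Optimal Bandwidth Selection}\label{sec:cv}
The score \eqref{eq:cv} may have several local maxima. We show that
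polylogarithmically many evaluations nevertheless find its global maximum
value to within $\epsilon$. If every reference point has a duplicate, the
score is unbounded, so we exclude that case.

\begin{thm}\label{thm:cv}
Suppose that some reference point has no duplicate. A deterministic algorithm
finds $\hat h$ with
\[
CV_{LK}(\hat h)\ge\sup_{h>0}CV_{LK}(h)-\epsilon .
\]
It takes $N\log^{O(1)}(N/\epsilon)$ operations for fixed $D$, and $N^{1+o(1)}$
operations if $D=o(\log N)$ and $\epsilon\ge N^{-O(1)}$.
\end{thm}
\begin{proof}
Up to an additive constant, the score is
$\Phi(\beta)=\frac1N\sum_i\log G_{-i}(\beta)+\frac D2\log\beta$. Let $d_i$ and
$a_i$ be the values of $d$ and $a$ for the $i$-th leave-one-out query, and
compute $A=\frac1N\sum_ia_i^2>0$. Then $A/4\le\frac1N\sum_id_i^2\le A$.

\emph{The range.} We have $\Phi'(\beta)\le-A/4+D/(2\beta)$, which is negative
for $\beta>2D/A$. We also have $\Phi(\beta)\le\log N+\frac D2\log\beta$ and
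$\Phi(1/A)\ge-1-\frac D2\log A$. Hence $\Phi(\beta)\le\Phi(1/A)$ for
$\beta\le1/(e^2N^2A)$. The maximum is therefore attained in the interval
$[1/(e^2N^2A),\,2D/A]$.

\emph{Analyticity.} Fix $\beta$ in this interval and let
$\rho=1/(16\log(4N))$. For complex $z$, define
\[
F_i(z)=\sum_{j\ne i}e^{-(1+z)x_{ij}},\qquad
x_{ij}=\beta(\|r_i-r_j\|^2-d_i^2)\ge0 .
\]
Note that $F_i(0)\ge1$. Let $|z|\le\rho$. A term with $x_{ij}\le2\log(4N)$
differs from its value at $z=0$ by at most a fraction $e^{1/8}-1<\frac14$ of
that value. Any other term differs by at most $e^{-x_{ij}/2}\le1/(4N)$. Thus
$|F_i(z)/F_i(0)-1|\le\frac12$. It follows that
\[
\Phi(\beta(1+z))-\Phi(\beta)
=\frac1N\sum_i\Bigl(\log\frac{F_i(z)}{F_i(0)}-z\beta d_i^2\Bigr)
+\frac D2\log(1+z)
\]
is analytic for $|z|\le\rho$, with modulus at most $\log2+3D\rho\le D$.

\emph{Interpolation.} Interpolate $\Phi(\beta(1+z))$ at $n+1$ equally spaced
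points of $[0,\rho/4]$, including the endpoints. By Cauchy's estimate and the
interpolation remainder, the error on this interval is at most $D3^{-(n+1)}$.
This is at most $\epsilon/8$ for some $n=O(\log(D/\epsilon))$.

On the same interval, the $j$-th Lagrange basis polynomial is bounded by
$\binom nj$, so errors in the node values are amplified by at most $2^n$.
Computing the leave-one-out sums by Theorem~\ref{thm:online} with relative
error $\epsilon2^{-n}/16$ therefore gives a polynomial within $\epsilon/4$ of
$\Phi$ on $[\beta,\beta(1+\rho/4)]$.

The range is covered by $O(\log N\log(DN))$ such intervals. Maximize each
polynomial to within $\epsilon/2$, using Sturm sequences and bisection on its
derivative, in $n^{O(1)}$ operations. The best point found is within
$\epsilon$ of optimal. The number of evaluations of $\Phi$ is polynomial in
$\log(DN/\epsilon)$, so Theorem~\ref{thm:online} gives the stated time.
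\end{proof}

\section{Lower Bounds}\label{sec:lower}
For $M=N$, $D=o(\log N)$ and $\epsilon\ge N^{-O(1)}$, Theorem~\ref{thm:online}
computes all sums in $kN^{1+o(1)}$ operations. On inputs of $O(\log N)$ bits,
the moments and Taylor sums are rationals of polylogarithmic length, so the
same bound holds for bit operations. We show that the factor $k$ and the
restriction on $D$ are both needed under the Strong Exponential Time
Hypothesis (SETH).

We use two known consequences of SETH for the problem of finding the least
distance between two sets of $n$ points.
\begin{itemize}
\item For integer coordinates of $O(\log n)$ bits in dimension
$2^{O(\log^*n)}$, the exact Euclidean problem requires $n^{2-o(1)}$
time~\cite{Ch}.
\item For every $\eta>0$ there are $\xi,c_0>0$ such that a
$(1+\xi)$-approximation of the least Hamming distance in
$\{0,1\}^{c_0\log n}$ requires $\Omega(n^{2-\eta})$ time~\cite{Ru}.
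\end{itemize}
Part 2 below adapts the usual reduction for kernel sums~\cite{ACSS,AA} to the
leave-one-out setting.

\begin{thm}\label{thm:lower}
Assume SETH, and let $\eta>0$.
\begin{enumerate}
\item For every $\gamma\in(0,1]$, no algorithm achieves relative error
$\frac12$ in time $O(N^{1+\gamma-\eta})$ on all instances with $M=N$, ply at
most $N^\gamma$, $B=O(\log N)$ and $D=2^{O(\log^*N)}$.
\item There is a constant $c_1$ such that no algorithm computes all
leave-one-out sums with relative error $N^{-c_1}$ in dimension $c_1\log N$ in
time $O(N^{2-\eta})$.
\end{enumerate}
\end{thm}
\begin{proof}
For part 1, take an instance of the exact problem, and let the integer
$\Delta=n^{O(1)}$ be a positive upper bound on its diameter. Divide each of
the two sets into groups of $m=\lfloor n^{2\gamma/(1+\gamma)}\rfloor$ points,
padding with copies. For each pair of groups, one from each set, use the first
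as queries and the second as reference points. Translate the $j$-th pair by
$4\Delta j$ along the first axis.

The result has $M=N=m\lceil n/m\rceil^2=\Theta(n^{2/(1+\gamma)})$. Points of
different pairs are at least $3\Delta$ apart, and $d(q)\le\Delta$ for every
query. So each nearest neighbor lies in the query's own pair, and the ply is
at most $m\le N^\gamma$.

Take $\beta=\lceil3\log(2N)\rceil$. Since
$e^{-\beta d(q)^2}\le G(q)\le Ne^{-\beta d(q)^2}$, the number
$-\beta^{-1}\log\Gt(q)$ is within $\frac13$ of the integer $d(q)^2$. We thus
recover the least distance in time
$O(N^{1+\gamma-\eta})+N^{1+o(1)}=n^{2-\Omega(1)}$, a contradiction.

For part 2, let $U,W$ be an instance of the Hamming problem for $\eta/2$.
Distance zero is detected by sorting. For each threshold
$s\in\{1,\dots,D\}$, choose a rational $\beta$ with
$\log(4n^2)\le\xi\beta s\le2\log(4n^2)$, and consider
\[
S=\sum_{x\in U,\,y\in W}e^{-\beta\|x-y\|^2}.
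\]
If the least Hamming distance is at most $s$, then $S\ge e^{-\beta s}$. If it
is at least $(1+\xi)s$, then $S\le e^{-\beta s}/4$. Now $2S$ is the total of
the leave-one-out sums of $U\cup W$, minus the totals for $U$ and for $W$.
Each total is at most $4n^2$, and $e^{-\beta s}\ge n^{-O(1/\xi)}$. Relative
error $n^{-O(1/\xi)}$ therefore separates the two cases. Trying all $s$ gives
a $(1+\xi)$-approximation in $O(n^{2-\eta}\log n)+n^{1+o(1)}$ time, a
contradiction.
\end{proof}

\section{Conclusion}
The hard relative error guarantee of the dual-tree fast Gauss transform can be
achieved in a time governed by the ply of the queries. In cross-validation,
and for test points distributed like the data, this time is near-linear in
every fixed dimension with no assumption on the dataset. The results are
asymptotic, and we have not implemented the algorithms. The modular method of
Lemma~\ref{lem:dense} has large constants, and a floating-point version of
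Lemma~\ref{lem:moments} would need locally centered moments. We leave open
whether the exponent $D/2$ in Theorem~\ref{thm:absolute} can be lowered.

\end{document}
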